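# Passivation of Nonlinear Systems without Direct Feedthrough: Fractional Lags and the Limits of Finite-Order Compensators

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies whether a nonlinear passivity-short system can be passivated by a stable parallel feedforward compensator (PFC) without direct feedthrough, a question raised by Li, Lestas and Qiu. We consider $C^2$ input-affine plants that are input feedforward passive with a $C^3$, positive definite and radially unbounded storage function.

Firstly, we show that one fixed compensator, a fractional lag in parallel with a square-root lag, passivates every such plant on any prescribed sublevel set of the storage function once its gain is large enough. If the plant and the storage function are analytic, the linear fractional lag alone suffices.

Secondly, for plants with $m$ inputs, a constant input matrix of rank $m$ and an analytic output map, we show that the least order of a passivating input-affine PFC without feedthrough lies between $r$ and $r+m$. Here $r$ is a rank computed from the output map, and it is infinite already for a four-state plant with one hyperbolic tangent.

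Finally, when each agent schedules its gain from its own input and output, output synchronization is achieved from all initial states over every strongly connected digraph with nonnegative weights, without graph information or algebraic loops.

## 1. Introduction

Passive agents synchronize under diffusive couplings of any strength [2]. For passivity-short agents, the usual results restrict the coupling strength or balance the shortage against an excess elsewhere in the network [3, 4, 5]. An alternative is to passivate each agent first. Feedback passivation needs relative degree one and weakly minimum phase dynamics [6]. Parallel feedforward compensation [7, 8] does not have these restrictions.

Li, Lestas and Qiu [1] showed that passivation by stable local PFCs gives fully distributed output synchronization and preserves the consensus value. They construct strictly proper compensators for linear input feedforward passive (IFP) agents. For nonlinear agents their compensator has a direct feedthrough term, as do the static transformations in [10]. In a network, these terms create an algebraic loop through all the agents. The conclusion of [1] therefore asks whether feedthrough can be avoided, both for nonlinear dynamics and for indefinite Laplacians. We treat the question on nonlinear dynamics.

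For linear systems, the shortage of passivity can be compensated frequency by frequency [1, 9]. A nonlinear IFP inequality gives only a bound that is uniform in frequency, whereas a compensator without feedthrough loses its effect at high frequencies. One might expect a sufficiently fast low-pass filter to close this gap. We show that it does not. With two or more inputs, fast loops in the integrated input can extract unlimited energy without leaving a trace in the state of such a filter.

The contributions are as follows. The plants satisfy the smoothness and storage conditions of Assumption 1.

1. We give a stable PFC without feedthrough that passivates every IFP plant on any prescribed sublevel set of its storage function (Theorem 1). Only a scalar gain depends on the plant and the set. For analytic data the PFC can be linear and time-invariant, and the power of the logarithm in our condition on its frequency response cannot be lowered below one (Example 2).
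2. For a constant input matrix of full column rank and an analytic output map, we give a necessary and sufficient condition for passivation on such sets by a finite-order input-affine PFC without feedthrough. We determine the least order to within the number of inputs (Theorem 2).
3. With a local gain schedule, we obtain global and fully distributed output synchronization of heterogeneous nonlinear IFP agents over strongly connected digraphs with nonnegative weights, balanced or not (Theorem 3).

Several ideas are borrowed. The dyadic estimates follow Young [11] and the use of his inequality for differential equations by Lyons [12]. Lemma 4 is a Bernstein-type inequality for analytic families, in the spirit of [13]. The finite-order compensator generalizes Brockett's nonholonomic integrator [14], and our rank is analogous to those of nonlinear realization theory [15]. The energy meter in the schedule resembles the passivity observer of [16].

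Section 2 contains preliminaries, and Section 3 introduces the compensators and the problems. Sections 4 and 5 treat compensators of infinite and finite order, respectively. Section 6 addresses synchronization, and Section 7 concludes.

## 2. Preliminaries

Notation: $|\cdot|$ is the Euclidean norm, its induced matrix norm, or the length of an interval. The imaginary unit is $j$, the Fourier transform of $u$ is $\hat u$, and $L_f$ is the Lie derivative along $f$. We write $a\lesssim b$ if $a\le Mb$ for a constant $M$ independent of the trajectory and the time horizon.

### 2.1. Graph theory

A digraph on $N$ nodes has weights $a_{ik}\ge0$ and Laplacian $L$, where $(Lv)_i=\sum_k a_{ik}(v_i-v_k)$. If it is strongly connected, then $\ker L$ is spanned by $\mathbf 1_N$, and $\pi^TL=0$ for a vector $\pi$ with positive entries summing to one. We put $\boldsymbol L=L\otimes I_m$.

### 2.2. Input feedforward passivity

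Consider the plant

$$
P:\quad \dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m. \tag{1}
$$

**Assumption 1.** The maps $f,g,h$ are $C^2$. There are $\nu>0$ and a $C^3$, positive definite and radially unbounded function $V$ such that $\dot V\le y^Tu+\nu|u|^2$ for all $x$ and $u$. That is, $P$ is IFP$(-\nu)$.

Define $D=-L_fV$ and $d=g^T\nabla V-h$. As in [17], direct substitution and maximization over $u$ give

$$
y^Tu=\dot V+D-d^Tu,\qquad |d|^2\le4\nu D. \tag{2}
$$

For $E>0$, the set $X_E=\{x:V(x)\le E\}$ is compact and is forward invariant under zero input.

An *$E$-trajectory* is a solution of (1) on some interval $[0,T]$ with $u\in L^2$ and $x(t)\in X_E$. No bound is placed on the amplitude or bandwidth of $u$. We always extend $u$ by zero outside $[0,T]$. We extend $x$ by $x(0)$ for $t<0$ and by the free motion for $t>T$. Then

$$
\int_0^Ty^Tu=V(x(T))-V(x(0))+\int_0^TD-\int_0^Td^Tu,\qquad \int_T^\infty D\le V(x(T)). \tag{3}
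$$

### 2.3. Integration on dyadic intervals

For a compact interval $J$ and $l\ge0$, let $\mathcal D_l(J)$ be its partition into $2^l$ equal intervals. Write $\varphi_I$ for the increment of a function $\varphi$ over $I$. With $U$ a primitive of the input $u$, set

$$
Q_l(\varphi,J)=\Big(\sum_{I\in\mathcal D_l(J)}|\varphi_I|^2\Big)^{1/2},\qquad [\varphi]_J=\sup_{l\ge0}Q_l(\varphi,J),\qquad \sigma_J=\sum_{l\ge0}Q_l(U,J).
$$

The number $[\varphi]_J$ lies between $|\varphi_J|$ and the total variation of $\varphi$ on $J$. Minkowski's inequality gives

$$
\sum_{I\in\mathcal D_l(J)}\sigma_I^2\le\sigma_J^2. \tag{4}
$$

**Lemma 1.** *Let $\varphi$ be an absolutely continuous matrix function on $J=[a,b]$, let $\sigma_J<\infty$, and put $Y(t)=\int_a^t\varphi u$. Then*

$$
\max\Big\{\sup_J|Y|,\ [Y]_J\Big\}\le\Big(\sup_J|\varphi|+[\varphi]_J\Big)\sigma_J .
$$

**Proof.** Let $I$ be a dyadic subinterval with left endpoint $a_I$ and halves $I^-$, $I^+$. Its left Riemann sums converge to $Y_I$. Telescoping them gives

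$$
Y_I=\varphi(a_I)U_I+e(I),\qquad e(I)=\sum_{I'\subseteq I\ \text{dyadic}}\varphi_{I'^-}U_{I'^+}.
$$

For any family of nonoverlapping dyadic intervals, the Cauchy–Schwarz inequality yields

$$
\sum_I|e(I)|\le\sum_{l\ge1}Q_l(\varphi,J)Q_l(U,J)\le[\varphi]_J\sigma_J .
$$

The families $\mathcal D_l(J)$ give the bound on $[Y]_J$. For a dyadic point $t$, the interval $[a,t]$ is a union of nonoverlapping dyadic intervals, with at most one from each level. This gives the bound on $|Y(t)|$, which extends to all $t$ by continuity. ∎

In particular, $|U(t)-U(t')|\le2\sigma_J$ for $t,t'\in J$.

## 3. Compensators without Direct Feedthrough and Problem Formulation

### 3.1. Parallel feedforward compensators

A PFC starts from rest, receives $u$, and produces $y_c$. The compensated output is $\tilde y=y+y_c$. The PFC is called *stable* if $y_c\to0$ for every bounded input with $u\to0$.

Our first building block is the convolution $c*u$ with a scalar kernel $c\in L^1(0,\infty)$ and transfer function $C(s)$. It is stable and has no feedthrough. We call $c$ *admissible* if there is a positive nonincreasing function $\rho$ on $[0,\infty)$ such that

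$$
\operatorname{Re}C(j\omega)\ge\rho(|\omega|),\qquad \int_1^\infty\frac{d\omega}{\omega^2\rho(\omega)}<\infty. \tag{5}
$$

**Lemma 2.** *Let $c$ be admissible, and let $u\in L^2$ be supported in $[0,T]$. There is $\theta\in[0,\frac12]$ such that the intervals $J_k=[k-\theta,k+1-\theta]$ satisfy*

$$
\sum_{k\ge0}\sigma_{J_k}^2\lesssim\int_0^T(c*u)^Tu ,
$$

*with a constant depending only on $c$.*

**Proof.** Put $\lambda_i=2^i\rho(2^i)$ for $i\ge0$. By (5) and monotonicity, $\sum_i\lambda_i^{-1}<\infty$. Define $\beta_l$ by

$$
\beta_l^{-1}=\sum_{i\ge0}2^{-|i-l|/2}\lambda_i^{-1}.
$$

Then $\sum_l\beta_l^{-1}<\infty$ and $\beta_l\le2^{|i-l|/2}\lambda_i$ for all $i,l$. The first property gives $\sigma_J^2\lesssim\sum_l\beta_lQ_l(U,J)^2$. Averaging over the grid and using Plancherel's identity,

$$
\int_0^1\sum_kQ_l(U,J_k)^2\,d\theta=2^l\int_{\mathbb R}|U(t+2^{-l})-U(t)|^2dt\le\frac1{2\pi}\int_{\mathbb R}\min\Big\{2^{-l},\frac{2^{l+2}}{\omega^2}\Big\}|\hat u|^2d\omega .
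$$

Given $\omega$, let $i\ge0$ be the least integer with $|\omega|\le2^i$. The minimum is at most $16\cdot2^{-i}2^{-|i-l|}$. Its sum against the weights $\beta_l$ is therefore $\lesssim\rho(2^i)\le\operatorname{Re}C(j\omega)$. Hence

$$
\int_0^1\sum_k\sigma_{J_k}^2\,d\theta\lesssim\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}C(j\omega)|\hat u|^2d\omega=\int_0^T(c*u)^Tu .
$$

For some $\theta\in[0,\frac12]$, the integrand on the left is at most twice its integral. ∎

The second building block is the *square-root lag*

$$
\dot z=u-w,\qquad w=z/|z|^{1/2},\qquad z(0)=0\in\mathbb R^m, \tag{6}
$$

where $w=0$ at $z=0$. Since $w$ is the gradient of the convex function $\frac23|z|^{3/2}$, solutions are unique in forward time. This block is stable, and $z$ vanishes in finite time after the input is switched off. For inputs supported in $[0,T]$, it follows that

$$
\int_0^Tw^Tu=\int_0^\infty|w|^2=\int_0^\infty|z|. \tag{7}
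$$

### Example 1

The fractional lag $C(s)=(s+1)^{-\alpha}$, $0<\alpha<1$, has kernel $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$. It is admissible with $\rho(\omega)=\cos(\alpha\pi/2)(1+\omega^2)^{-\alpha/2}$. Its kernel is also in $L^2$ when $\alpha>\frac12$.

For $\gamma\ge0$, the bank of lags $C(s)=\sum_{l\ge1}l^\gamma/(s+2^l)$ has real part comparable to $\log^\gamma(2+|\omega|)/(1+|\omega|)$. It is admissible exactly when $\gamma>1$.

No strictly proper rational $C$ is admissible, because its real part is $O(\omega^{-2})$.

### 3.2. Problem formulation

We say that a PFC *passivates $P$ on $X_E$* if every $E$-trajectory satisfies

$$
\int_0^T\tilde y^Tu\ge-V(x(0)).
$$

The PFC does not know $x(0)$. We consider three problems.

1. Can every plant satisfying Assumption 1 be passivated on $X_E$ by a stable PFC without feedthrough?
2. When can this be done with finitely many states, and how many are needed?
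3. Can such compensators give fully distributed synchronization from all initial states?

## 4. Passivation by Compensators of Infinite Order

By (3), the compensator has to dominate $\int d^Tu$. We estimate this integral by comparing the trajectory with a free motion on each unit interval.

### 4.1. Comparison with the free motion

For an extended $E$-trajectory and $J=[a,a+1]$, let $x^J$ be the zero-input motion with $x^J(a)=x(a)$. Like $x$, it is held constant at negative times.

**Lemma 3.** *If $\sigma_J<\infty$, then*

$$
\sup_J|x-x^J|\lesssim\min\{1,\sigma_J\},\qquad \Big|\int_J\big(d(x)-d(x^J)\big)^Tu\Big|\lesssim\sigma_J^2 .
$$

**Proof.** Let $M\ge1$ bound the diameter of $X_E$. Let it also bound the norms and Lipschitz constants of $f,g,d,L_fd,L_gd$ on a ball containing $X_E$. For a dyadic interval $I\subseteq J$, Lemma 1 with $\varphi=g(x)$ gives

$$
[x]_I\le M|I|+M(1+[x]_I)\sigma_I .
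$$

The number $[x]_I$ is finite because $x$ is absolutely continuous. If $\sigma_I\le1/(2M)$, we obtain $|x_I|\le[x]_I\le2M(|I|+\sigma_I)$. Otherwise $|x_I|\le M\le2M^2\sigma_I$. Summing squares and using (4),

$$
[x]_J\le2M^2(1+\sigma_J). \tag{8}
$$

Also $[x^J]_J\le M$. Put $\varphi=d(x)-d(x^J)$. By Lemma 1, the second assertion follows from

$$
\sup_J|\varphi|+[\varphi]_J\lesssim\sigma_J. \tag{9}
$$

If $\sigma_J\ge1$, then (9) follows from (8), and the first assertion holds because both motions lie in $X_E$.

If $\sigma_J<1$, then $[x]_J\lesssim1$. By Lemma 1, the functions $Y_1=\int_a^tg(x)u$ and $Y_2=\int_a^tL_gd(x)u$ satisfy $\sup_J|Y_i|+[Y_i]_J\lesssim\sigma_J$. Moreover,

$$
x-x^J=\int_a^t\big(f(x)-f(x^J)\big)+Y_1,\qquad \varphi=\int_a^t\big(L_fd(x)-L_fd(x^J)\big)+Y_2 .
$$

Gronwall's inequality applied to the first identity proves the first assertion. The integral in the second identity then has total variation $\lesssim\sigma_J$, which proves (9). ∎

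**Lemma 4.** *Suppose that $f,g,h,V$ are real analytic. Along every free motion starting in $X_E$, the function $\varphi(t)=d(x(t))$ satisfies*

$$
\sup_{[0,1]}\big(|\varphi|+|\dot\varphi|\big)\lesssim\|\varphi\|_{L^2[0,1/2]} .
$$

**Proof.** The ring of analytic germs at a point is Noetherian. Hence, near each point and for some $s$, the components of $L_f^sd$ are combinations with analytic coefficients of those of $d,\dots,L_f^{s-1}d$. Applying $L_f$ gives the same property for every larger $s$. A finite cover of $X_E$ yields one $s\ge2$ such that $|L_f^sd|\lesssim\sum_{i<s}|L_f^id|$ on $X_E$.

Thus $Z=(\varphi,\dots,\varphi^{(s-1)})$ satisfies $|\dot Z|\lesssim|Z|$, and it suffices to prove $|Z(0)|\lesssim\|\varphi\|_{L^2[0,1/2]}$. If this failed, rescaling would give a sequence with $|Z(0)|=1$, the same differential inequality, and $\varphi\to0$ in $L^2[0,\frac12]$. By the Arzelà–Ascoli theorem, a subsequence of the $\varphi$ converges in $C^{s-1}[0,\frac12]$. Its limit is zero, contradicting $|Z(0)|=1$. ∎

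### 4.2. Passivation of nonlinear input feedforward passive systems

**Theorem 1.** *Let Assumption 1 hold and let $c$ be admissible. For every $E>0$ and $\varepsilon\in(0,1)$, there is $K_0>0$ such that, for all $K\ge K_0$, the stable compensator*

$$
y_c=K(c*u+w), \tag{10}
$$

*with $w$ given by (6), satisfies*

$$
\int_0^T\tilde y^Tu\ge(1-\varepsilon)\Big(V(x(T))+\int_0^TD\Big)-V(x(0)) \tag{11}
$$

*along every $E$-trajectory. In particular, it passivates $P$ on $X_E$. If $f,g,h,V$ are real analytic, the same holds for the linear compensator $y_c=K\,c*u$.*

**Proof.** Take the intervals $J_k=[t_k,t_{k+1}]$ of Lemma 2. Write $\sigma_k=\sigma_{J_k}$ and $d_k(t)=d(x^{J_k}(t))$. By Lemma 3,

$$
\Big|\int_0^Td^Tu-\sum_k\int_{J_k}d_k^Tu\Big|\lesssim\sum_k\sigma_k^2. \tag{12}
$$

*The general case.* Substitute $u=\dot z+w$ and integrate by parts on each $J_k$. We have $d_k(t_k)=d(x(t_k))$ and $z(t_0)=0$, and $z$ eventually vanishes. Therefore

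$$
\begin{aligned}
\sum_k\int_{J_k}d_k^Tu={}&\int_0^\infty d^Tw+\sum_k\int_{J_k}(d_k-d)^Tw-\sum_k\int_{J_k}\dot d_k^{\,T}z\\
&+\sum_k\big(d_k(t_{k+1})-d(x(t_{k+1}))\big)^Tz(t_{k+1}).
\end{aligned}
$$

Let $\zeta_k=\int_{J_k}|z|=\int_{J_k}|w|^2$. The terms of the first sum on the right are $\lesssim\sigma_k\zeta_k^{1/2}$ by Lemma 3. Those of the second are $\lesssim\zeta_k$, since $\dot d_k$ is bounded.

For the third sum, integrate (6) from $t$ to $t_{k+1}$ and average over $t\in J_k$. This gives

$$
|z(t_{k+1})|\le\zeta_k+2\sigma_k+\zeta_k^{1/2}.
$$

The factor multiplying $z(t_{k+1})$ is $\lesssim\min\{1,\sigma_k\}$, so each term is $\lesssim\zeta_k+\sigma_k^2$. Combining these bounds with (12), Lemma 2 and (7), we find a constant $M$ such that

$$
\int_0^Td^Tu\le\int_0^\infty|d||w|+M\int_0^T(c*u+w)^Tu. \tag{13}
$$

By (2), $|d||w|\le\varepsilon D+(\nu/\varepsilon)|w|^2$. Thus, for $K\ge M+\nu/\varepsilon$,

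$$
\int_0^Td^Tu\le\varepsilon\int_0^\infty D+\int_0^Ty_c^Tu. \tag{14}
$$

Inserting (14) in (3) proves (11).

*The analytic case.* Each $J_k^+=J_k\cap[0,\infty)$ has length at least $\frac12$. Lemmas 1, 4 and 3 give

$$
\Big|\int_{J_k}d_k^Tu\Big|\lesssim\|d_k\|_{L^2(J_k^+)}\sigma_k\lesssim\big(\|d(x)\|_{L^2(J_k^+)}+\sigma_k\big)\sigma_k .
$$

Sum over $k$ and use (2) and (12) to obtain

$$
\int_0^Td^Tu\lesssim\Big(\int_0^\infty D\Big)^{1/2}\Big(\sum_k\sigma_k^2\Big)^{1/2}+\sum_k\sigma_k^2 .
$$

Lemma 2 now gives (14), and hence (11), for $y_c=K\,c*u$ with $K$ large. ∎

The proof of (13) uses the IFP inequality only through $D\ge0$. This allows a larger class of plants.

**Corollary 1.** *In Assumption 1, replace the IFP inequality by the conditions that $D\ge0$ and that $d(x)=0$ whenever $D(x)=0$. Then, for every $E>0$, a stable PFC without feedthrough passivates $P$ on $X_E$.*

**Proof.** Fix $\varepsilon\in(0,1)$ and define

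$$
\eta_0(s)=\max\{|d(x)|:x\in X_E,\ \varepsilon D(x)\le s|d(x)|\}.
$$

This function is bounded and nondecreasing, and it tends to zero with $s$ by compactness. Choose a continuous $\eta\ge\eta_0$ with $\eta(0)=0$. Then $|d||w|\le\varepsilon D+\eta(|w|)|w|$ on $X_E$.

Add $\eta(|w|)w/|w|$, taken as zero at $w=0$, to the output (10). This term is the gradient of a radial function of $z$, so its integral against $u$ equals $\int_0^\infty\eta(|w|)|w|$. Hence (13) again implies (14) for $K\ge M$. ∎

By the converse Lyapunov theorem [18, Theorem 4.17], the corollary applies to every $C^2$ plant (1) with $h(0)=0$ whose origin is globally asymptotically stable under zero input.

**Remark 1.** The gain of the linear compensator must in general depend on $E$. The plant

$$
\dot x_1=0,\qquad \dot x_2=(1+x_1^2)(u-x_2),\qquad y=-x_2
$$

is IFP$(-1)$ with $V=x_1^2+x_2^2/(2+2x_1^2)$. For fixed $x_1$, its transfer function is $-a/(s+a)$ with $a=1+x_1^2$. Passivity for all $x_1$ would require $K\operatorname{Re}C(j\omega)\ge1$ for all $\omega$, which is impossible for $c\in L^1$.

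### Example 2

We show that the range $\gamma>1$ in Example 1 cannot be extended below one. Let $c\in L^1$ satisfy

$$
0\le\operatorname{Re}C(j\omega)\lesssim\frac{\log^\gamma(2+|\omega|)}{1+|\omega|},\qquad 0\le\gamma<1 .
$$

Consider the analytic plant

$$
\dot x=-x+xu_1+u_2,\qquad y=\Big(0,\ \frac{x}{1+x^2}\Big)^T .
$$

With $V=\frac12\log(1+x^2)$ we have $D=x^2/(1+x^2)$ and $d=(D,0)^T$, so the plant is IFP$(-\frac14)$. We claim that $K\,c*u$ does not passivate it on $X_E$ for any $K,E>0$.

Take a smooth function $\phi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Take a smooth probability density $\chi$ supported in $[-\frac12,\frac12]$, and fix $x_*>0$ in $X_E$. Start at time $-1$ from $x=0$, and apply on $[-1,1]$ the input given by

$$
u_1=\dot U_1,\qquad U_1(t)=-\frac{\log k}{k}\sum_{l=1}^k\phi(2^lt),\qquad u_2(t)=\frac{x_*}{k}2^k\chi(2^kt).
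$$

Since $|s\hat\phi(s)|\lesssim\min\{|s|,|s|^{-1}\}$, we have, for $k\ge2$,

$$
|\hat u(\omega)|\lesssim\frac{\log k}{k}\min\{1,2^k/|\omega|\},\qquad \int\operatorname{Re}C(j\omega)|\hat u|^2d\omega\lesssim k^{\gamma-1}\log^2k\to0 .
$$

The energy supplied to the plant is at most $x_*/k$. However, $U_1=-\log k$ on the support of $u_2$, so

$$
x(t)=ke^{U_1(t)}\int_{-1}^te^{s-t}u_2(s)\,ds\in[0,x_*],\qquad x(1)\to x_*/e .
$$

Now apply $u=(0,-\tau)^T$ on $[1,2]$. For small $\tau>0$ and large $k$, the state stays in $X_E$ and the plant returns energy at least $\kappa\tau$, where $\kappa>0$ is independent of $k$ and $\tau$. The total energy supplied to the compensator is at most $2K\|c\|_{L^1}\tau^2+o(1)$. Choosing first $\tau$ small and then $k$ large gives $\int\tilde y^Tu<0$ from the zero state, as claimed.

## 5. Passivation by Compensators of Finite Order

In this section $g(x)=B$ is constant of rank $m$, and $h$ is real analytic on $\mathbb R^n$. An *input-affine PFC of order $n_c$* without feedthrough has the form

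$$
\dot\xi=f_c(\xi)+g_c(\xi)u,\qquad y_c=h_c(\xi),\qquad \xi(0)=0\in\mathbb R^{n_c}, \tag{15}
$$

where $f_c,h_c$ are continuous and $g_c$ is locally Lipschitz.

Define the skew-symmetric matrix functions

$$
\Omega(x)=\Big(\frac{\partial h}{\partial x}B\Big)^T-\frac{\partial h}{\partial x}B,\qquad \Omega_x(z)=\Omega(x+Bz),\quad z\in\mathbb R^m .
$$

They measure the energy exchanged when the integrated input traverses a small loop quickly. The *curl rank* of $P$ is

$$
r=\dim\operatorname{span}\{\Omega_x-\Omega_0:x\in\mathbb R^n\}\in\{0,1,\dots,\infty\},
$$

where the span is taken in the space of matrix functions of $z$.

**Theorem 2.** *Let Assumption 1 hold, with $g=B$ of rank $m$ and $h$ real analytic, and let $E>0$.*

1. *If $n_c<r$, then for every compensator (15), stable or not, there is an initial state from which the infimum of $\int_0^T\tilde y^Tu$ over $E$-trajectories is $-\infty$.*
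2. *If $r<\infty$, then a stable compensator (15) of order $r+m$ passivates $P$ on $X_E$.*

*Consequently, a compensator (15) that passivates $P$ on $X_E$ exists if and only if $r<\infty$, and its least order lies between $r$ and $r+m$.*

**Proof.** *Part 1.* Put $s=n_c+1\le r$. For a piecewise linear path $z(\tau)$ in $\mathbb R^m$ starting at zero, consider the driftless motion

$$
x=x(0)+Bz,\qquad \frac{d\xi}{d\tau}=g_c(\xi)\frac{dz}{d\tau},\qquad \xi(0)=0. \tag{16}
$$

Choose $\delta>0$ so that $|\xi|\le1$ along every path of length at most $4s\delta$. Require also that $x+Bz$ be interior to $X_E$ whenever $|x|,|z|\le\delta$.

There are $x^1,\dots,x^s$ of norm less than $\delta$ for which the functions $\Omega_{x^i}-\Omega_0$ are linearly independent on $\{|z|<\delta\}$. Indeed, independence of $s$ such functions is witnessed by a nonzero $s\times s$ determinant of evaluations of their entries. This determinant is analytic in the $x^i$ and the evaluation points, so it is nonzero for some choice arbitrarily close to zero.

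For a loop $\Gamma$ based at zero, define $W(\Gamma)\in\mathbb R^s$ by

$$
W_i(\Gamma)=\oint_\Gamma\big(h(x^i+Bz)-h(Bz)\big)^Tdz .
$$

The vectors $W(\Delta)$ span $\mathbb R^s$ as $\Delta$ ranges over triangles in $\{|z|<\delta\}$ with a vertex at zero. Otherwise a nontrivial combination of the integrands would be a gradient on this ball, and the same combination of the $\Omega_{x^i}-\Omega_0$ would vanish there.

Since $W(\Delta)=\int_0^1\frac{d}{da}W(a\Delta)\,da$, these derivatives also span $\mathbb R^s$. Choose triangles $\Delta_1,\dots,\Delta_s$ and $a^*\in(0,1)^s$ so that the derivatives of $W(a_i\Delta_i)$ at $a_i=a_i^*$ form a basis. Let $\Gamma_a$ be the concatenation of $a_1\Delta_1,\dots,a_s\Delta_s$. By the inverse function theorem, the map

$$
a\mapsto W(\Gamma_a)=\sum_iW(a_i\Delta_i)
$$

is injective on a neighborhood of $a^*$.

The endpoint of $\xi$ along $\Gamma_a$ is a continuous function of $a\in\mathbb R^s$ with values in $\mathbb R^{s-1}$. By invariance of domain, it takes the same value at two distinct points $a,a'$ of this neighborhood. Let $\Gamma$ be $\Gamma_a$ followed by $\Gamma_{a'}$ reversed. By uniqueness in (16), reversing a path retraces the motion. Thus $\Gamma$ returns both $x$ and $\xi$ to their initial values, while $W(\Gamma)\ne0$.

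The work $\oint_\Gamma h_c(\xi)^Tdz$ does not depend on $x(0)$. Hence the total work $\oint_\Gamma(h(x)+h_c(\xi))^Tdz$ is nonzero for at least one of the initial states $0,x^1,\dots,x^s$. Fix that state. Reversing $\Gamma$ if necessary, we may write this work as $-\kappa<0$.

Let $z(\tau)$ traverse $\Gamma$ exactly $k$ times, and apply $u(t)=\lambda z'(\lambda t)$ to (1) and (15). In the time $\tau=\lambda t$, the drifts are $f/\lambda$ and $f_c/\lambda$. By Gronwall's inequality, the solutions converge uniformly to (16) as $\lambda\to\infty$. They are $E$-trajectories for large $\lambda$, and $\int\tilde y^Tu\to-k\kappa$. Since $k$ is arbitrary, Part 1 follows.

*Part 2.* Choose a basis $\Xi_1,\dots,\Xi_r$ of the span defining $r$, and put $\Xi_0=\Omega_0$. Then

$$
\Omega_x=\Xi_0+\sum_{i=1}^rb_i(x)\Xi_i .
$$

The coefficients $b_i$ are analytic, being linear combinations of finitely many evaluations of $\Omega_x-\Omega_0$. Define

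$$
\vartheta_i(z)=\int_0^1a\,\Xi_i(az)z\,da,\qquad H(x,z)=\int_0^1d(x+aBz)^Tz\,da,
$$

and let $\Theta$ have rows $\vartheta_1^T,\dots,\vartheta_r^T$. Skew-symmetry gives $\vartheta_i(z)^Tz=0$.

The Jacobian of $z\mapsto d(x+Bz)$ minus its transpose equals $\Omega_x(z)$, because the Hessian of $V$ is symmetric. Subtracting $\nabla_zH$ from $d(x+Bz)=\int_0^1\frac{\partial}{\partial a}\big(a\,d(x+aBz)\big)da$ therefore gives

$$
d(x+Bz)=\nabla_zH(x,z)+\vartheta_0(z)+\Theta(z)^Tb(x). \tag{17}
$$

Take the compensator with state $(z,A)\in\mathbb R^{m+r}$ defined by

$$
\dot z=u-w,\qquad \dot A=\Theta(z)u-A,\qquad y_c=\vartheta_0(z)+Kv,
$$

where $w$ is as in (6) and

$$
v=w+\frac{2|z|^2z+\Theta(z)^TA}{R},\qquad R=(|z|^4+|A|^2)^{1/2}.
$$

Quotients by $R$ are set to zero at the origin. The bound $|v-w|\le2|z|+|\Theta(z)|$ shows that $v$ is continuous there. Thus the compensator has the form (15). It is stable, since $u\to0$ implies $z\to0$ and then $A\to0$.

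Along extended $E$-trajectories, $z$ is bounded by a constant depending only on $P$ and $E$. To see this, let $B^\dagger$ be a left inverse of $B$ and put $e=z-B^\dagger x$. Then $\dot e=-w-B^\dagger f(x)$, so

$$
e^T\dot e\le-|z|^{3/2}+M(1+|z|)
$$

for a constant $M$. The right side is negative when $|e|$ is large.

It follows that $\bar x=x-Bz$ and $\dot{\bar x}=f(x)+Bw$ are bounded. Put $\Psi=H(\bar x,z)+b(\bar x)^TA$. Apply (17) at $(\bar x,z)$ and use $\vartheta_i^Tw=0$ to obtain

$$
(d(x)-\vartheta_0)^Tu=\dot\Psi+d(x)^Tw-\frac{\partial H}{\partial x}\dot{\bar x}-A^T\frac{\partial b}{\partial x}\dot{\bar x}+b^TA .
$$

The last three terms are $\lesssim|z|+|A|$ in absolute value. Also $\Psi(0)=0$ and $\Psi(t)\to0$. By (2), for each $\varepsilon\in(0,1)$ there is $M_\varepsilon$ such that

$$
\int_0^T(d-\vartheta_0)^Tu\le\varepsilon\int_0^\infty D+M_\varepsilon\int_0^\infty(|z|+|A|). \tag{18}
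$$

Finally, $S=\frac23|z|^{3/2}+R$ is locally Lipschitz and satisfies

$$
\dot S\le v^Tu-|z|-|A|^2/R
$$

almost everywhere. Away from the origin this is a direct computation, and $\dot S=0$ almost everywhere on the set of times where $S=0$. Since $|A|\le R\le|z|^2+|A|^2/R$ and $z$ is bounded, integration gives

$$
\int_0^\infty(|z|+|A|)\lesssim\int_0^Tv^Tu .
$$

For large $K$, (18) thus implies (14) and hence (11). ∎

**Remark 2.** The curl rank is zero exactly when $\Omega$ is constant. This includes single-input plants and linear plants, which explains why the obstruction does not appear in the linear design of [1]. The rank is finite whenever $h$ is polynomial.

### Example 3

Consider a planar integrator with a stable parasitic mode:

$$
\dot p=u,\qquad \dot q=-q+u,\qquad y=p+\tanh(p_1)\,Gq,\qquad G=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad p,q\in\mathbb R^2. \tag{19}
$$

With $V=\frac12(|p|^2+|q|^2)$ we have $D=|q|^2$ and $|d|^2\le2|q|^2$. The plant is IFP$(-\frac12)$. By Theorem 1, the lag $K(s+1)^{-\alpha}$ passivates it on $X_E$ for any $\alpha\in(0,1)$ and sufficiently large $K$.

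At $q=0$, the off-diagonal entries of $\Omega_x(z)$ are

$$
\pm\big(2\tanh(p_1+z_1)+z_1\operatorname{sech}^2(p_1+z_1)\big).
$$

For different real $p_1$, these functions of $z_1$ have disjoint nonempty sets of complex poles, so they are linearly independent. Hence $r=\infty$. No compensator (15) passivates (19), however small $E$ is.

Non-affine compensators $\dot\xi=f_c(\xi,u)$, $y_c=h_c(\xi)$ of finite order also fail if $f_c,h_c$ are $C^1$, vanish at the origin, and have a Hurwitz linearization. Write the transfer matrix of the linearization as $F/s+O(s^{-2})$. Apply $u=\epsilon(\cos\omega t,\sin\omega t)^T$ from $q(0)=0$ and small $p(0)$. For fixed $\omega$, the compensator output differs from its linear response by $o(\epsilon)$ uniformly in time. The long-time average of $\tilde y^Tu$ is therefore at most

$$
\epsilon^2\left(\frac{\tanh p_1(0)-\frac12\operatorname{tr}(FG)}{\omega}+O(\omega^{-2})\right)+o(\epsilon^2).
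$$

Choose $p_1(0)$ so that the numerator is nonzero, then a large $\omega$ of the opposite sign, and then $\epsilon$ small. The state stays in $X_E$, and the supplied energy tends to $-\infty$.

## 6. Fully Distributed Output Synchronization

An agent in a network does not know how much energy it will receive, so it cannot choose $E$ in advance. A local schedule removes this difficulty. The agent keeps the continuous nondecreasing meter

$$
\mu(t)=\int_0^t|u|^2+\max_{0\le s\le t}\int_0^sy^Tu .
$$

Stage $l=0,1,2,\dots$ begins when $\mu$ first reaches $l$. At that time, the compensator (10) is restarted from rest with the gain that Theorem 1 provides for

$$
E_l=(l+1)^2,\qquad \varepsilon_l=2^{-l-1}/E_l .
$$

We call this the *scheduled PFC*. It uses only the agent's own model, input and output, and it has no feedthrough.

**Lemma 5.** *Under Assumption 1, for every $x(0)$ there is a finite $\beta(x(0))$ such that the scheduled PFC satisfies*

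$$
\int_0^T\tilde y^Tu\ge V(x(T))+\frac12\int_0^TD-\beta(x(0))
$$

*for every $u\in L^2[0,T]$ for which the solution exists on $[0,T]$.*

**Proof.** The IFP inequality gives $V(x(t))\le V(x(0))+(1+\nu)\mu(t)$. During stage $l$ we have $\mu\le l+1$. Hence there is $l_0$, depending only on the plant and $x(0)$, such that $x\in X_{E_l}$ throughout every stage $l\ge l_0$.

On such a stage, (11) bounds the supplied energy below by the increment of $V$, plus $\frac12\int D$, minus $2^{-l-1}$.

On each earlier stage the compensator absorbs nonnegative energy, and (2) gives $y^Tu\ge\dot V+\frac12D-2\nu|u|^2$. The integral of $|u|^2$ over all these stages is at most $l_0$. Summing over the stages proves the claim with $\beta=V(x(0))+2\nu l_0+1$. ∎

**Theorem 3.** *Consider $N$ possibly different agents satisfying Assumption 1 with a common output dimension. Let each use a scheduled PFC with an admissible kernel in $L^2$, such as that of $(s+1)^{-3/4}$. Let*

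$$
u_i=\sum_{k=1}^Na_{ik}(\tilde y_k-\tilde y_i),
$$

*where the digraph is strongly connected and $a_{ik}\ge0$. Then, from any initial states of the agents, every maximal solution exists for all $t\ge0$, the agent states are bounded, and each compensator restarts finitely often. Moreover,*

$$
y_{ci}\to0,\qquad u_i\to0,\qquad y_i-y_k\to0\quad\text{for all }i,k .
$$

**Proof.** Between restarts, the closed loop is a Volterra integral equation with a locally integrable kernel and a continuous nonlinearity. Its solutions exist locally and can be continued as long as they remain bounded [19, Chapter 12].

Using $\pi^TL=0$ and the Cauchy–Schwarz inequality, we find $\kappa>0$ such that

$$
\sum_i\pi_i\tilde y_i^Tu_i=-\frac12\sum_{i,k}\pi_ia_{ik}|\tilde y_i-\tilde y_k|^2\le-\kappa|u|^2 .
$$

Lemma 5 then gives

$$
\sum_i\pi_i\Big(V_i(x_i(T))+\frac12\int_0^TD_i\Big)+\kappa\int_0^T|u|^2\le\sum_i\pi_i\beta_i(x_i(0)).
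$$

Thus the agent states are bounded, and $D_i$ and $|u|^2$ are integrable on the interval of existence. By (2), $\int_0^Ty_i^Tu_i$ is bounded. Every meter is therefore bounded, and there are finitely many restarts.

On each stage, the convolution in (10) is bounded because its kernel and input lie in $L^2$. The function $S_i=\frac23|z_i|^{3/2}$ satisfies

$$
\dot S_i=w_i^Tu_i-|w_i|^2\le\tfrac12\big(|u_i|^2-|w_i|^2\big),
$$

so $w_i$ is bounded and square integrable. Hence $y_c$ and $u$ are bounded, and the solution exists for all time.

After the last restart, the convolution belongs to $L^2$ and tends to zero, since its kernel lies in $L^1\cap L^2$. Also $\dot S_i$ is integrable, so $S_i$ converges. Its limit is zero because $|z_i|=|w_i|^2$ is integrable. Thus $y_c\in L^2$ and $y_c\to0$.

Finally, $\boldsymbol Ly=-u-\boldsymbol Ly_c\in L^2$. The output $y$ is uniformly continuous, since the states are bounded and $u\in L^2$. Barbalat's lemma [18] gives $\boldsymbol Ly\to0$. Hence $u\to0$, and strong connectivity gives $y_i-y_k\to0$. ∎

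**Remark 3.** The identity $\sum_i\pi_iu_i=0$ holds at all times. The compensators therefore preserve the invariants that it induces, as required in [1]. For agents (19), the quantity $\sum_i\pi_ip_i$ is constant and $q_i\to0$. All outputs then converge to $\sum_i\pi_ip_i(0)$, which is the exact average when the graph is balanced.

## 7. Conclusion

This work has shown that sufficiently smooth input-affine IFP systems can be passivated without direct feedthrough on every sublevel set of their storage function, and that a linear fractional lag suffices for analytic data. For a constant input matrix of full column rank and an analytic output, the curl rank decides whether a finite-order input-affine compensator exists and nearly determines its order. A local gain schedule turns the passivation result into global, fully distributed output synchronization over strongly connected digraphs with nonnegative weights.

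The endpoint $\gamma=1$ between Examples 1 and 2 is not settled here. It also remains to characterize finite-order passivation when the input matrix depends on the state, or when the compensator is not input-affine.

## References

[1] M. Li, I. Lestas, L. Qiu, Parallel feedforward compensation for output synchronization: Fully distributed control and indefinite Laplacian, arXiv:2110.12787 (2021).

[2] N. Chopra, M. W. Spong, Passivity-based control of multi-agent systems, in: Advances in Robot Control, Springer, 2006, pp. 107–134.

[3] Z. Qu, M. A. Simaan, Modularized design for cooperative control and plug-and-play operation of networked heterogeneous systems, Automatica 50 (9) (2014) 2405–2414.

[4] A. V. Proskurnikov, M. Mazo Jr., Simple synchronization protocols for heterogeneous networks: beyond passivity (extended version), arXiv:1703.02937 (2017).

[5] Y. Su, S. Z. Khong, L. Su, Consensus in plug-and-play heterogeneous dynamical networks: A passivity compensation approach, arXiv:2603.14516 (2026).

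[6] C. I. Byrnes, A. Isidori, J. C. Willems, Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems, IEEE Transactions on Automatic Control 36 (11) (1991) 1228–1240.

[7] I. Bar-Kana, On parallel feedforward and simplified adaptive control, IFAC Proceedings Volumes 20 (2) (1987) 99–104.

[8] H. Kim, S. Kim, J. Back, H. Shim, J. H. Seo, Design of stable parallel feedforward compensator and its application to synchronization problem, Automatica 64 (2016) 208–216.

[9] P. Jane-Soneira, G. Stomberg, O. Stanojev, O. Karaca, L. Harnefors, A feedback stability theorem for frequency-dependent compensation of excess and lack of passivity, arXiv:2606.14401 (2026).

[10] M. Xia, A. Rahnama, S. Wang, P. J. Antsaklis, Control design using passivation for stability and performance, IEEE Transactions on Automatic Control 63 (9) (2018) 2987–2993.

[11] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, Acta Mathematica 67 (1936) 251–282.

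[12] T. Lyons, Differential equations driven by rough signals (I): An extension of an inequality of L. C. Young, Mathematical Research Letters 1 (4) (1994) 451–464.

[13] N. Roytwarf, Y. Yomdin, Bernstein classes, Annales de l'Institut Fourier 47 (3) (1997) 825–858.

[14] R. W. Brockett, Control theory and singular Riemannian geometry, in: New Directions in Applied Mathematics, Springer, 1982, pp. 11–27.

[15] M. Fliess, Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives, Inventiones Mathematicae 71 (1983) 521–537.

[16] B. Hannaford, J.-H. Ryu, Time-domain passivity control of haptic interfaces, IEEE Transactions on Robotics and Automation 18 (1) (2002) 1–10.

[17] D. Hill, P. Moylan, The stability of nonlinear dissipative systems, IEEE Transactions on Automatic Control 21 (5) (1976) 708–711.

[18] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

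[19] G. Gripenberg, S.-O. Londen, O. Staffans, Volterra Integral and Functional Equations, Cambridge University Press, 1990.
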